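\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[linesnumbered,ruled,noend]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xbar}{\bar{x}}

\begin{document}

\title{Basic Descent in Uniformly Convex Metric Spaces:\\ Linear Convergence without Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Luke, Pinta and Yan proved that descent sequences in uniformly convex metric spaces converge linearly under a Polyak-\L ojasiewicz inequality, smoothness along geodesics, and two conditions on the steps. Their smoothness assumption excludes even Fr\'echet functions on a tripod. We replace it by semiconvexity and Lipschitz continuity, and construct the steps from first-order information. On piecewise smooth spaces, which include finite CAT(0) polyhedral complexes, values and iterates converge linearly in the number of evaluations of the objective. On arbitrary compact uniformly convex spaces of finite box dimension, accuracy $\varepsilon$ takes $O(\log^2(1/\varepsilon))$ evaluations, and $O(\log(1/\varepsilon))$ for convex objectives. These two bounds rest on a centerpoint theorem for descent sets that needs no curvature bound. Compactness alone yields no rate.
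\end{abstract}

{\small\noindent{\bfseries 2020 Mathematics Subject Classification:} Primary 90C48, 90C26; Secondary 53C23, 52A35, 90C60.}

\section{Introduction}
Let $(G,d)$ be a complete $p$-uniformly convex metric space. We are concerned with the problem
\begin{equation}\label{e:problem}
 \mathop{\mathrm{minimize}}_{x\in G}\ f(x),
\end{equation}
where $f$ need be neither convex nor smooth, and is accessible only through its values and its derivatives along geodesics. Fix constants $A>0$ and $\Lambda\geq1$. A {\em test} at a point $x$ with radius $r>0$ is a procedure that ends in one of two ways:
\begin{enumerate}
\item[(T1)] it returns a point $y$ with $d(x,y)\leq\Lambda r$ and $f(y)\leq f(x)-Ar^2$;
\item[(T2)] it certifies that $f\geq f(x)-3Ar^2$ on the closed ball $B_r(x)$.
\end{enumerate}
Algorithm \ref{alg} turns tests into a descent method. Its pattern is familiar from direct search \cite{KLT}. The difficulty is to carry out the tests with few evaluations of $f$.

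\begin{algorithm}[ht]
\caption{Basic descent with tests}\label{alg}
\SetKwInOut{Init}{Initialization}
\Init{Choose $x^0\in G$ and $r_0>0$.}
\For{$k=0,1,2,\dots$}{
 Run a test at $x^k$ with radius $r_k$.\\
 In case (T1), put $x^{k+1}=y$ and $r_{k+1}=r_k$.\\
 In case (T2), put $x^{k+1}=x^k$ and $r_{k+1}=r_k/2$.
}
\end{algorithm}

Our starting point is the main convergence theorem of Luke, Pinta and Yan \cite[Theorem 1.2]{LPY}. It concerns descent sequences with
\begin{equation}\label{e:LPY}
 f(x^{k})-f(x^{k+1})\ \geq\ \tfrac1\delta\,|D|f(x^k)^{\frac2{p-1}}\ \geq\ d(x^k,x^{k+1})^2,
\end{equation}
where the steepness $|D|f(x)$ is the supremum of the absolute values of the normalized directional derivatives at $x$. If $f$ satisfies a Polyak-\L ojasiewicz (P\L) inequality and has Lipschitz gradient along geodesics, then values and iterates converge linearly. Steepest descent supplies such sequences when $f$ is smooth in this sense, $p\leq2$, $G$ is boundedly compact and geodesics can be extended \cite[Theorem 1.3]{LPY}. The same authors show that every smooth function on a tripod is critical at the branch point, and they leave open the analysis of algorithms that pass through such points \cite[Section 5.2]{LPY}. We obtain linear convergence there, without smoothness and without \eqref{e:LPY}.

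In complete metric spaces, the P\L\ inequality is known to give linear convergence of gradient flows \cite{HM} and of proximal point sequences \cite{DMP}. These results take the flow or the proximal points as given. For {\em convex} nonsmooth functions, bounds of order $\log(1/\varepsilon)$ on the number of evaluations come from cutting planes. This goes back to the center of gravity method of Levin and Newman in $\R^n$ (see \cite{NY}). It was extended to Hadamard manifolds by Rusciano \cite{Rus}, and to CAT(0) cubical complexes, one cell at a time, by Goodwin, Lewis, L\'opez-Acedo and Nicolae \cite{GLLN}.

For semiconvex (also called weakly convex) functions on $\R^n$, linear rates are known for the serious steps of bundle-type methods under error bounds or growth conditions \cite{ASSS,LiaoZheng}. Linear or nearly linear rates in the number of evaluations of a nonsmooth function are known under further structure, such as sharp growth \cite{DDMP}, a smooth substructure near the minimizer \cite{DJ}, or piecewise smoothness \cite{LinZhang}. Closest to our approach, Davis, Drusvyatskiy, Lee, Padmanabhan and Ye \cite{DDLPY} use cutting planes to find descent steps for semiconvex functions on $\R^n$, at a cost per step that is polylogarithmic in the accuracy. In Theorem \ref{t:main1} the average cost per step does not depend on the accuracy. As far as we know, that theorem is new even for a convex body in $\R^n$.

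\subsection{Uniformly convex spaces and semiconvex functions}
Throughout, $G$ is complete, uniquely geodesic and has more than one point. The constant speed geodesic from $x$ to $y$ is $\gamma_{[x,y]}:[0,1]\to G$. Uniform convexity with constants $p>1$ and $c>0$ means that
\begin{equation}\label{e:uc}
 d(\gamma_{[x,y]}(t),z)^p\leq(1-t)d(x,z)^p+t\,d(y,z)^p-\tfrac c2t(1-t)d(x,y)^p
\end{equation}
for all $x,y,z\in G$ and $t\in[0,1]$. The main results use only one consequence of \eqref{e:uc}, the convexity of balls. Local versions follow on replacing $G$ by a closed convex subset.

\begin{definition}[piecewise smooth spaces]\label{d:chart}
Let $\beta\geq1$ and $K\geq0$. A {\em chart} of dimension $n\geq1$ is a map $\varphi:P\to G$, where $P\subset\R^n$ is compact and convex with nonempty interior, such that for all $u,v\in P$ and $t\in[0,1]$
\begin{gather}
 \beta^{-1}|u-v|\leq d(\varphi(u),\varphi(v))\leq|u-v|,\label{e:chart1}\\
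 d\bigl(\varphi((1-t)u+tv),\gamma_{[\varphi(u),\varphi(v)]}(t)\bigr)\leq Kt(1-t)|u-v|^2.\label{e:chart2}
\end{gather}
The space $G$ is {\em piecewise smooth} if it is covered by the images of finitely many charts. The sum of their dimensions is denoted by $\nu$.
\end{definition}

The charts may have different dimensions and may overlap in any way. In a CAT(0) complex with finitely many Euclidean polyhedral cells, every compact convex subset is piecewise smooth with $\beta=1$ and $K=0$: use its intersections with the cells, omitting those with at most one point. This covers finite trees, finite CAT(0) cube complexes and balls in phylogenetic tree space. A compact convex subset of a finite-dimensional normed space needs one affine chart. A closed ball in a Hadamard manifold needs one rescaled exponential chart; there \eqref{e:chart2} holds because, in coordinates, the geodesic from $u$ to $v$ has acceleration $O(|u-v|^2)$.

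For spaces without charts we use packing numbers. Let $\Pi(\varepsilon)$ be the largest cardinality of a subset of $G$ whose pairwise distances exceed $\varepsilon$. We call $G$ {\em finite-dimensional} if there are $s$ and a finite $R\geq\diam G$ with
\begin{equation}\label{e:packing}
 \Pi(\varepsilon)\leq(1+R/\varepsilon)^s\qquad\text{for all }\varepsilon>0.
\end{equation}
Such a space is compact and has Hausdorff dimension at most $s$. Its covering dimension $n$ therefore satisfies $1\leq n\leq s$ \cite[Chapter VII]{HW}. Examples are the compact convex subsets of any locally compact Hadamard space with extendable geodesics, since these spaces are locally doubling \cite{LN}.

A function $f:G\to\R$ is {\em $L$-semiconvex} if, for all $x,y\in G$ and $t\in[0,1]$,
\begin{equation}\label{e:semi}
 f(\gamma_{[x,y]}(t))\leq(1-t)f(x)+tf(y)+\tfrac L2t(1-t)d(x,y)^2.
\end{equation}
It is {\em $L$-smooth} if it is continuous and each $f\circ\gamma_{[x,y]}$ has a derivative that is Lipschitz with constant $Ld(x,y)^2$. This is the smoothness assumption of \cite{LPY}, and it implies \eqref{e:semi} for both $f$ and $-f$.

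Let $f_*:=\inf_Gf$ be finite. Given $x^0$, we say that $f$ has the {\em P\L\ property} with constant $C>0$ if
\begin{equation}\label{e:PL}
 |\nabla^-f|(x)^2\geq C\,(f(x)-f_*)\qquad\text{whenever }f(x)\leq f(x^0),
\end{equation}
where $|\nabla^-f|(x):=\limsup_{y\to x}\max\{f(x)-f(y),0\}/d(x,y)$ is the descending slope.

\subsection{Overview and main results}
An {\em evaluation} at $x$ returns $f(x)$ and the slopes of $f$ along the geodesics issuing from $x$ (Definition \ref{d:slope}). This is the information used by one steepest descent step in \cite{LPY}. In all statements,
\[
 \kappa:=13+36A/C .
\]

\begin{theorem}[linear convergence without smoothness]\label{t:main1}
Let $(G,d)$ be $p$-uniformly convex, $f:G\to\R$ and $x^0\in G$. Assume that
\begin{enumerate}[(a)]
\item $G$ is piecewise smooth with constants $\beta,K,\nu$ and has diameter $R$;
\item $f$ is $M$-Lipschitz and $L$-semiconvex, with $M,L>0$;
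\item $f$ has the P\L\ property with constant $C$.
\end{enumerate}
Put $\Lambda=5\beta$, $A=(L+2MK)\Lambda^2$ and $r_0^2=R^2+MR/A$. Then the tests in Algorithm \ref{alg} can be carried out so that $x^k$ is obtained from at most
\[
 1+5\nu k\ln(4\kappa\Lambda)
\]
evaluations in total. The iterates converge to a minimizer $\xbar$ of $f$, and for all $k$
\begin{equation}\label{e:rate}
 f(x^k)-f_*\leq4\kappa Ar_0^2\,4^{-k/\kappa},\qquad d(x^k,\xbar)\leq4\kappa\Lambda r_0\,2^{-k/\kappa}.
\end{equation}
\end{theorem}

The method uses neither $C$ nor $f_*$, and the minimizers need not be isolated. On a convex body in $\R^n$ it reaches accuracy $\varepsilon$ with $O(n\kappa\log\kappa\,\log(1/\varepsilon))$ evaluations as $\varepsilon\to0$, where $\kappa=O(1+L/C)$.

\begin{theorem}[finite-dimensional spaces]\label{t:main2}
Let $(G,d)$ be $p$-uniformly convex, satisfy \eqref{e:packing} and have covering dimension $n$. Put $\omega:=(n+1)s$, and let $f:G\to\R$ be $M$-Lipschitz with $M>0$.
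\begin{enumerate}[(i)]
\item Let $f$ be $L$-semiconvex, $L>0$, and have the P\L\ property. Put $\Lambda=1$, $A=2L$ and $r_0^2=MR/A$. Then the tests can be carried out so that $x^k$ is obtained from at most $1+\omega k(k+1)$ evaluations, and \eqref{e:rate} holds for a minimizer $\xbar$.
\item Let $f$ be convex. For every $\varepsilon>0$, a point $z$ with $f(z)\leq f_*+\varepsilon$ can be found with at most $1+\omega\ln(1+MR/\varepsilon)$ evaluations.
\item Let $f$ be convex and have the P\L\ property with a known constant $C$. There is a descent method whose current iterate $z^N$ after $N$ evaluations satisfies, for a minimizer $\xbar$ and all $N$,
\[
 f(z^N)-f_*\leq2MR\,2^{-N/(4\omega)},\qquad d(z^N,\xbar)\leq15\sqrt{MR/C}\;2^{-N/(8\omega)}.
\]
\end{enumerate}
\end{theorem}

For smooth functions the same algorithm needs no compactness, no extension of geodesics and no restriction on $p$.

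\begin{theorem}[smooth functions]\label{t:main3}
Let $(G,d)$ be complete and $p$-uniformly convex. Let $f$ be $L$-smooth, $L>0$, and have the P\L\ property. Put $\Lambda=1$ and $A=L$, and choose $r_0>0$ with $Ar_0^2\geq f(x^0)-f_*$. Then each test takes one evaluation, and \eqref{e:rate} holds for a minimizer $\xbar$.
\end{theorem}

All bounds count evaluations of $f$. They do not count the geometric work of choosing where to evaluate, and the points used in Theorem \ref{t:main2} come from an existence proof. Some bound on the dimension is necessary, and the order $s\log(1/\varepsilon)$ in Theorem \ref{t:main2}(ii) is attained on trees (Proposition \ref{p:lower}). We do not know whether the count in Theorem \ref{t:main2}(i) can be made linear in $k$.

\section{Geodesic slopes and approximate optimality}
\subsection{Definitions and basic properties}
\begin{definition}[geodesic slope]\label{d:slope}
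For a semiconvex function $f$ and $x,y\in G$, put
\[
 Sf(x)[y]:=\lim_{t\searrow0}\frac{f(\gamma_{[x,y]}(t))-f(x)}t .
\]
An evaluation at $x$ returns the number $f(x)$ and the function $Sf(x)[\,\cdot\,]$.
\end{definition}

\begin{lemma}[monotone difference quotients]\label{l:quot}
If $f$ is $L$-semiconvex, then
\[
 Q_f(x,y,t):=\frac{f(\gamma_{[x,y]}(t))-f(x)}t+\frac L2\,t\,d(x,y)^2
\]
is nondecreasing in $t\in(0,1]$. In particular $Sf(x)[y]=\inf_tQ_f(x,y,t)$ exists, and
\begin{equation}\label{e:lower}
 f(y)\geq f(x)+Sf(x)[y]-\tfrac L2d(x,y)^2 .
\end{equation}
\end{lemma}
\begin{proof}
Applied to subsegments of $\gamma_{[x,y]}$, inequality \eqref{e:semi} says that $t\mapsto f(\gamma_{[x,y]}(t))+\frac L2t^2d(x,y)^2$ is convex. Its difference quotient at $0$ is $Q_f$. Taking $t=1$ gives \eqref{e:lower}.
\end{proof}

The slope is finite when $f$ is Lipschitz or smooth.

\begin{remark}[relation to \cite{LPY}]
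In the three theorems $A\geq L\Lambda^2$. By \eqref{e:lower}, a point $y$ as in (T1) then has $Sf(x)[y]\leq-Ar^2/2<0$. The directional subderivative of \cite{LPY} is at most the geodesic slope. So, once repetitions are deleted, our iterates form a basic descent sequence in the sense of \cite{LPY}, with all step scalings equal to one.

The P\L\ inequality of \cite{LPY} reads $|D|f^{2/(p-1)}\geq C'(f-f_*)$. In the setting of \cite[Theorem 1.3]{LPY} one has $p\leq2$, and $|\nabla^-f|\geq|D|f$ on the initial level set by \cite[Proposition 4.3]{LPY}. If $f(x^0)>f_*$, their inequality therefore implies \eqref{e:PL} with $C=(C')^{p-1}(f(x^0)-f_*)^{p-2}$.
\end{remark}

\subsection{Approximate optimality conditions}
We use Ekeland's principle \cite{Eke} in the following form. Let $\psi$ be continuous and bounded below on a complete metric space $X$, let $x\in X$ and $\sigma>0$. Then there is $w\in X$ with
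\[
 \psi(w)+\sigma d(w,x)\leq\psi(x),\qquad \psi(v)\geq\psi(w)-\sigma d(v,w)\quad\text{for all }v\in X.
\]
Both parts of the next lemma are standard uses of this principle; compare \cite{Iof}.

\begin{lemma}\label{l:ekeland}
Let $f$ be continuous and satisfy \eqref{e:PL}, and let $f(x)\leq f(x^0)$.
\begin{enumerate}[(i)]
\item If $f\geq f(x)-\eta$ on $B_r(x)$, then $f(x)-f_*\leq\eta+\eta^2/(Cr^2)$.
\item There is a minimizer of $f$ within distance $3\sqrt{(f(x)-f_*)/C}$ of $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Apply the principle to $f$ on $B_r(x)$ with $\sigma>\eta/r$. Then $f(w)\leq f(x)$ and $d(w,x)\leq\eta/\sigma<r$. Thus $w$ is interior to the ball, and $|\nabla^-f|(w)\leq\sigma$. By \eqref{e:PL}, $f(x)\leq f(w)+\eta\leq f_*+\sigma^2/C+\eta$. Let $\sigma\searrow\eta/r$.

(ii) Apply the principle to $\psi=\sqrt{f-f_*}$ on $G$ with $\sigma=\sqrt C/3$. If $f(v)\leq f(w)$, then
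\[
 f(w)-f(v)\leq2\psi(w)(\psi(w)-\psi(v))\leq2\sigma\psi(w)d(v,w).
\]
Hence $C\psi(w)^2\leq|\nabla^-f|(w)^2\leq\frac49C\psi(w)^2$, so $\psi(w)=0$. Moreover $d(w,x)\leq\psi(x)/\sigma$.
\end{proof}

\section{Basic descent with tests}
\subsection{Generic convergence analysis}
\begin{proposition}\label{p:generic}
Let $f$ be continuous and satisfy \eqref{e:PL}, and let $Ar_0^2\geq f(x^0)-f_*$. However the tests are carried out, Algorithm \ref{alg} satisfies
\begin{equation}\label{e:tail}
 \sum_{i\geq k}d(x^i,x^{i+1})\leq2\kappa\Lambda r_k\qquad\text{for all }k,
\end{equation}
and its iterates converge to a minimizer $\xbar$ at the rate \eqref{e:rate}.
\end{proposition}
\begin{proof}
The values $f(x^k)$ do not increase. We claim that
\begin{equation}\label{e:invariant}
 f(x^k)-f_*\leq(\kappa-1)Ar_k^2\qquad\text{for all }k.
\end{equation}
This holds for $k=0$ and is preserved in case (T1). In case (T2), Lemma \ref{l:ekeland}(i) with $\eta=3Ar_k^2$ gives
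\[
 f(x^{k+1})-f_*\leq3Ar_k^2(1+3A/C)=(\kappa-1)Ar_{k+1}^2 .
\]

By \eqref{e:invariant}, outcome (T1) occurs at most $\kappa-1$ times at any given radius, so each radius is used in at most $\kappa$ iterations. Summing the step lengths over the radii $r_k,r_k/2,\dots$ gives \eqref{e:tail}. If $r_k=2^{-j}r_0$, then $k+1\leq(j+1)\kappa$, and so $r_k\leq2r_02^{-k/\kappa}$. By completeness the iterates have a limit $\xbar$. Now \eqref{e:rate} follows from \eqref{e:invariant} and \eqref{e:tail}, and $f(\xbar)=f_*$ by continuity.
\end{proof}

\subsection{Tests in piecewise smooth spaces}
In this subsection the assumptions and parameters are those of Theorem \ref{t:main1}, and $\ell:=L+2MK$. Thus $A=25\beta^2\ell$.

A test resolves values of order $r^2$ on a ball where $f$ may vary by order $r$. A cutting-plane method started afresh would take about $\log(1/r)$ evaluations for this. We keep all earlier cuts instead, shifted by a quadratic as in nonconvex bundle methods \cite{HS}. The main point is that the volume left to search then grows by at most a fixed factor from one test to the next.

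\begin{lemma}[quadratic minorants]\label{l:minorant}
Let $\varphi:P\to G$ be a chart, $g:=f\circ\varphi$, and $w$ an interior point of $P$. An evaluation at $\varphi(w)$ yields a vector $\xi$ such that
\[
 q_w(u):=g(w)+\langle\xi,u-w\rangle-\tfrac\ell2|u-w|^2\leq g(u)\qquad\text{for all }u\in P.
\]
\end{lemma}
\begin{proof}
By \eqref{e:chart1}, \eqref{e:chart2} and \eqref{e:semi},
\[
 g((1-t)u+tv)\leq(1-t)g(u)+tg(v)+(\tfrac L2+MK)\,t(1-t)|u-v|^2 .
\]
So $g+\frac\ell2|\cdot-w|^2$ is convex. Its directional derivative at $w$ is $g'(w;\cdot)$, which is therefore finite and sublinear. Any $\xi$ with $\langle\xi,\cdot\rangle\leq g'(w;\cdot)$ is a subgradient of this convex function at $w$, and so has the required property.

It remains to see that the evaluation determines $g'(w;\cdot)$. Let $v\in\R^n$, and let $\tau>0$ be so small that $w+\tau v\in P$. Apply \eqref{e:chart2} to $w$ and $w+\tau v$, use that $f$ is $M$-Lipschitz, divide by $t$ and let $t\searrow0$. This gives
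\[
 \bigl|\tau g'(w;v)-Sf(\varphi(w))[\varphi(w+\tau v)]\bigr|\leq MK\tau^2|v|^2 .
\]
Hence $g'(w;v)=\lim_{\tau\searrow0}\tau^{-1}Sf(\varphi(w))[\varphi(w+\tau v)]$.
\end{proof}

Each chart carries a {\em model} $m\leq g$, the maximum of all minorants $q_w$ stored for that chart since the start of the algorithm. Initially $m\equiv-\infty$.

The test at $x$ with radius $r\leq r_0$ runs as follows; the value $f(x)$ is already known. Put $\rho:=2\beta r$, and note that
\begin{equation}\label{e:rho}
 \tfrac\ell2\rho^2\leq Ar^2 .
\end{equation}
Treat in turn each chart whose image meets $B_r(x)$. Choose $a\in P$ with $\varphi(a)\in B_r(x)$, and define from the current model
\begin{align*}
 H(u)&:=m(u)+\tfrac\ell2|u-a|^2,\\
 V&:=\{u\in P\mid |u-a|\leq2\rho,\ H(u)\leq f(x)-Ar^2\},\\
 W&:=\{u\in P\mid |u-a|\leq\rho,\ H(u)\leq f(x)-2Ar^2\}.
\end{align*}
Every function $q_w+\frac\ell2|\cdot-a|^2$ is affine. So $H$ is convex, and $V$ is compact and convex. While $W\neq\emptyset$, do the following:
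\begin{quote}
Evaluate at $\varphi(w)$, where $w$ is the centroid of $V$. If $g(w)\leq f(x)-Ar^2$, end the test and return $y=\varphi(w)$. Otherwise store $q_w$ and update $m,H,V,W$.
\end{quote}
When $W=\emptyset$, pass to the next chart. If no chart returns a point, declare (T2).

\begin{lemma}[dilation]\label{l:dilation}
Suppose that $W\neq\emptyset$ in a chart of dimension $n$. Then for all $b,h\geq0$
\begin{equation}\label{e:dilation}
 \vol\{u\in P\mid |u-a|\leq b\rho,\ m(u)\leq f(x)+hAr^2\}\leq(2+b^2+h)^n\vol V .
\end{equation}
In particular,
\begin{equation}\label{e:floor}
 \vol V\geq\Bigl(\frac{r^2}{3r_0^2}\Bigr)^n\vol P .
\end{equation}
\end{lemma}
\begin{proof}
Fix $u_0\in W$ and put $D:=2+b^2+h$. Let $u$ belong to the set on the left of \eqref{e:dilation}. By \eqref{e:rho}, $H(u)\leq f(x)+(D-2)Ar^2$. The point $u':=(1-\frac1D)u_0+\frac1Du$ lies in $P$, and $|u'-a|\leq\rho+b\rho/D\leq2\rho$. By convexity,
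\[
 H(u')\leq f(x)+\Bigl(-2\bigl(1-\tfrac1D\bigr)+\tfrac{D-2}D\Bigr)Ar^2=f(x)-Ar^2 .
\]
So a homothety of ratio $1/D$ maps the set into $V$, which proves \eqref{e:dilation}.

Every $u\in P$ satisfies $|u-a|\leq\beta R$ and $m(u)\leq g(u)\leq f(x)+MR$. For $b=R/(2r)$ and $h=MR/(Ar^2)$ the set is thus all of $P$, and $2+b^2+h\leq2+r_0^2/r^2\leq3r_0^2/r^2$.
\end{proof}

\begin{lemma}[correctness]\label{l:correct}
The procedure above is a test. Each evaluation that does not end it multiplies $\vol V$ by at most $\theta:=1-1/e$.
\end{lemma}
\begin{proof}
While $W\neq\emptyset$, the convex set $V$ has positive volume by \eqref{e:floor}. Its centroid $w$ is then interior to $P$, and Lemma \ref{l:minorant} applies. If $g(w)>f(x)-Ar^2$, the affine function $q_w+\frac\ell2|\cdot-a|^2$ exceeds $f(x)-Ar^2$ at $w$. So the new set $V$ is empty, or is the intersection of the old one with a half-space that misses $w$. By Gr\"unbaum's theorem \cite{Gru}, a half-space containing the centroid of a convex body contains at least the fraction $1/e$ of its volume. This gives the factor $\theta$, and by \eqref{e:floor} the loop ends.

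A returned point satisfies $d(x,\varphi(w))\leq r+2\rho\leq\Lambda r$, so (T1) holds. Suppose that no point is returned. Any point of $B_r(x)$ equals $\varphi(u)$ for one of the charts treated, and $|u-a|\leq\rho$ by \eqref{e:chart1}. Since $W$ became empty in that chart,
\[
 f(\varphi(u))\geq m(u)\geq H(u)-\tfrac\ell2\rho^2>f(x)-3Ar^2 .
\]
This is (T2).
\end{proof}

\begin{proposition}[bounded average cost]\label{p:amortized}
In iterations $0,\dots,k-1$ of Algorithm \ref{alg}, a chart of dimension $n$ accounts for at most $5nk\ln(4\kappa\Lambda)$ evaluations.
\end{proposition}
\begin{proof}
We have $Ar_0^2\geq MR\geq f(x^0)-f_*$. By Lemma \ref{l:correct}, Proposition \ref{p:generic} applies, so \eqref{e:tail} is available.

Consider those of the $k$ iterations in which the chart accounts for at least one evaluation. Number them $i=1,\dots,I$, where we may assume $1\leq I\leq k$, and let $T_i\geq1$ be the number of these evaluations. Let $V_i^-$ and $V_i^+$ be the set $V$ just before the first and just before the last of them. Lemma \ref{l:correct} gives
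\begin{equation}\label{e:within}
 \vol V_i^+\leq\theta^{T_i-1}\vol V_i^- .
\end{equation}

Next we compare $V_{i+1}^-$ with $V_i^+$. Write $x,r,\rho,a,m$ for the data that define $V_i^+$, and use primes for the data that define $V_{i+1}^-$. Then $m\leq m'$, $r'\leq r$ and $f(x')\leq f(x)$, and $d(x,x')\leq2\kappa\Lambda r$ by \eqref{e:tail}. Every $u\in V_{i+1}^-$ therefore satisfies $m(u)\leq m'(u)\leq f(x')\leq f(x)$ and
\[
 |u-a|\leq2\rho'+|a'-a|\leq2\rho+\beta\bigl(r'+d(x',x)+r\bigr)\leq(3+\kappa\Lambda)\rho .
\]
The set $W$ that accompanies $V_i^+$ is nonempty, because an evaluation follows. Apply \eqref{e:dilation} with $b=3+\kappa\Lambda$ and $h=0$. Since $\kappa\Lambda\geq13$, we have $2+b^2\leq(2\kappa\Lambda)^2$, and so
\begin{equation}\label{e:between}
 \vol V_{i+1}^-\leq(2\kappa\Lambda)^{2n}\vol V_i^+ .
\end{equation}

All radii involved are at least $2^{1-k}r_0$. Combining \eqref{e:floor}, \eqref{e:within}, \eqref{e:between} and $V_1^-\subset P$ yields
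\[
 4^{-nk}\vol P\leq\vol V_I^+\leq\theta^{\sum_i(T_i-1)}(2\kappa\Lambda)^{2nk}\vol P .
\]
Take logarithms. As $\ln(1/\theta)>0.45$ and $\ln(4\kappa\Lambda)>3$,
\[
 \sum_iT_i\leq k+\frac{2nk\ln(4\kappa\Lambda)}{\ln(1/\theta)}\leq5nk\ln(4\kappa\Lambda).\qedhere
\]
\end{proof}

\subsection{Centerpoints and tests without charts}
An evaluation at $z$ reveals the descent set $\{y\mid Sf(z)[y]<0\}$. In a general space this set need not be convex. We show that $z$ can nevertheless be chosen, before $f$ is known, so that the descent set misses a fixed fraction of any given finite set.

In $\R^n$ this is the classical centerpoint theorem (see \cite{Gru}). Rusciano \cite{Rus} proved a version for Hadamard manifolds by applying Brouwer's theorem to Euclidean centerpoints in the tangent spaces. We also argue by fixed points, but build the map from geodesics alone. Covers of multiplicity $n+1$ play a similar role in the topological central point theorem of Karasev \cite{Kar} and in Ivanov's Helly theorem \cite{Iva}.

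\begin{theorem}[centerpoints for descent sets]\label{t:center}
Let $X$ be a compact uniquely geodesic space of covering dimension at most $n$, and let $Y\subset X$ be finite and nonempty. There is a point $z\in X$ such that every Lipschitz semiconvex function $h:X\to\R$ satisfies
\[
 \#\{y\in Y\mid Sh(z)[y]\geq0\}\geq\frac{\#Y}{n+1}.
\]
\end{theorem}
\begin{proof}
By uniqueness of geodesics and the Arzel\`a-Ascoli theorem, $\gamma_{[x,y]}(t)$ is continuous in $(x,y,t)$. Each ball contracts within itself to its center along geodesics, so $X$ is contractible and locally contractible. A compact metric space of finite covering dimension with these two properties is an absolute retract, and every continuous self-map of it has a fixed point \cite[Chapter V]{Bor}. Assuming that the theorem fails, we construct a continuous self-map with no fixed point.

For each $z\in X$ there is then a Lipschitz semiconvex function $h_z$ for which the set $Y_z:=\{y\in Y\mid Sh_z(z)[y]<0\}$ satisfies
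\begin{equation}\label{e:few}
 \#(Y\setminus Y_z)<\#Y/(n+1).
\end{equation}
By Lemma \ref{l:quot} there is $\tau_z\in(0,1]$ with $Q_{h_z}(z,y,\tau_z)<0$ for all $y\in Y_z$. By continuity there is $\rho_z>0$ such that $Q_{h_z}(x,y,\tau_z)<0$ for all $y\in Y_z$ and $x\in B_{2\rho_z}(z)$. Monotonicity in $t$ now gives
\begin{equation}\label{e:stable}
 h_z(\gamma_{[x,y]}(t))<h_z(x)\qquad\text{for }x\in B_{2\rho_z}(z),\ y\in Y_z,\ 0<t\leq\tau_z .
\end{equation}

The open balls of radius $\rho_z$ about the points $z$ cover $X$. Take a finite open refinement of multiplicity at most $n+1$ and shrink it to a closed cover $F_1,\dots,F_J$. Thus $F_i\subset B_{\rho_{z_i}}(z_i)$ for some $z_i$, and no point lies in more than $n+1$ of the $F_i$. For $y\in Y$ put
\[
 Z_y:=\bigcup\{F_i\mid y\notin Y_{z_i}\},\qquad w_y(x):=\min\{1,\dist(x,Z_y)\},
\]
with $w_y\equiv1$ if $Z_y$ is empty. The functions $w_y$ are continuous. Since $Z_y$ is closed, $w_y(x)>0$ holds exactly when $y\in Y_{z_i}$ for all $i$ with $x\in F_i$. By \eqref{e:few}, no $n+1$ of the sets $Y\setminus Y_{z_i}$ cover $Y$. So at every $x$ some $w_y(x)$ is positive.

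Write $Y=\{y_1,\dots,y_q\}$. Choose $\tau>0$ with $\tau\leq\tau_{z_i}$ and $q\tau\diam X\leq\rho_{z_i}$ for all $i$. For $x\in X$ define
\[
 x_0:=x,\qquad x_j:=\gamma_{[x_{j-1},y_j]}\bigl(\tau w_{y_j}(x)\bigr)\quad(1\leq j\leq q),\qquad\Phi(x):=x_q .
\]
The map $\Phi:X\to X$ is continuous. Given $x$, pick $i$ with $x\in F_i$. All the $x_j$ lie within $\rho_{z_i}$ of $x$, hence in $B_{2\rho_{z_i}}(z_i)$. If $w_{y_j}(x)=0$, then $x_j=x_{j-1}$. If $w_{y_j}(x)>0$, then $y_j\in Y_{z_i}$, and \eqref{e:stable} gives $h_{z_i}(x_j)<h_{z_i}(x_{j-1})$. The second case occurs at least once. Therefore $h_{z_i}(\Phi(x))<h_{z_i}(x)$, and $\Phi(x)\neq x$. This is the desired contradiction.
\end{proof}

\begin{proposition}[search in a ball]\label{p:ball}
Let $G$ and $\omega$ be as in Theorem \ref{t:main2}, and let $f$ be $M$-Lipschitz and $L$-semiconvex with $L\geq0$. Given a ball $B=B_r(x)$ and $\varepsilon>0$, at most $1+\omega\ln(1+MR/\varepsilon)$ evaluations yield an evaluated point $z\in B$ with
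\[
 f(z)\leq\min_Bf+\varepsilon+2Lr^2 .
\]
\end{proposition}
\begin{proof}
The ball is convex, so it is a compact uniquely geodesic space of covering dimension at most $n$. Let $Y_0$ be a maximal subset of $B$ with pairwise distances exceeding $\varepsilon/M$. While $Y_j\neq\emptyset$, evaluate at a point $z_j\in B$ given by Theorem \ref{t:center} for $Y_j$, and put
\[
 Y_{j+1}:=\{y\in Y_j\mid Sf(z_j)[y]<0\}.
\]
Then $\#Y_j\leq e^{-j/(n+1)}\,\#Y_0$. The process thus stops after at most $1+(n+1)\ln\#Y_0$ evaluations, and \eqref{e:packing} gives the stated count.

By maximality, some $y\in Y_0$ lies within $\varepsilon/M$ of a minimizer of $f$ on $B$. This point is removed at some stage $j$, and then \eqref{e:lower} gives
\[
 f(z_j)\leq f(y)+\tfrac L2(2r)^2\leq\min_Bf+\varepsilon+2Lr^2.
\]
Take for $z$ the best of the points $z_j$.
\end{proof}

\subsection{Proofs of main results}
{\em Proof of Theorem \ref{t:main1}.} Evaluate once at $x^0$, and use the test of Lemma \ref{l:correct}. Every later iterate is an evaluated point, so $f(x^k)$ is known when it is needed. Proposition \ref{p:generic} gives \eqref{e:rate}. Summing Proposition \ref{p:amortized} over the charts gives the number of evaluations.\qed

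\medskip\noindent
{\em Proof of Theorem \ref{t:main2}.} (i) Evaluate once at $x^0$. To test at $x$ with radius $r$, apply Proposition \ref{p:ball} with $\varepsilon=Ar^2$. Since $A=2L$, it gives $z\in B_r(x)$ with $f(z)\leq\min_{B_r(x)}f+2Ar^2$. If $f(z)\leq f(x)-Ar^2$, return $z$. Otherwise (T2) holds. As $Ar_0^2=MR\geq f(x^0)-f_*$, Proposition \ref{p:generic} gives \eqref{e:rate}. In iteration $j$ we have $\varepsilon\geq4^{-j}MR$. Since $\omega\geq2$, that iteration takes at most $1+\omega\ln(1+4^j)\leq2\omega(j+1)$ evaluations. Sum over $j<k$.

(ii) Apply Proposition \ref{p:ball} with $L=0$ and $B=G$.

(iii) Put $\varepsilon_j:=MR\,2^{1-2^j}$ and evaluate at $x^0$, which satisfies $f(x^0)-f_*\leq\varepsilon_0$. Suppose that $f(x^j)\leq f(x^0)$ and $f(x^j)-f_*\leq\varepsilon_j$. By Lemma \ref{l:ekeland}(ii), the ball of radius $3\sqrt{\varepsilon_j/C}$ about $x^j$ contains a minimizer. Proposition \ref{p:ball} with $L=0$ finds a point $z$ in this ball with $f(z)-f_*\leq\varepsilon_{j+1}$. Put $x^{j+1}:=z$ if $f(z)<f(x^j)$, which is a descent step by \eqref{e:lower}, and $x^{j+1}:=x^j$ otherwise.

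Since $\varepsilon_{j+1}\leq\varepsilon_j/2$, the points $x^j$ converge to a minimizer $\xbar$, and
\[
 d(x^j,\xbar)\leq\frac{3\sqrt{\varepsilon_j/C}}{1-2^{-1/2}}\leq15\sqrt{MR/C}\;2^{-2^{j-1}} .
\]
Stage $j$ takes at most $1+\omega2^{j+1}\ln2\leq\omega2^{j+1}$ evaluations. So $x^{j+1}$ is available after at most $\omega2^{j+2}$ evaluations in total. If $x^j$ is the latest iterate available after $N$ evaluations, it follows that $2^j>N/(4\omega)$. This gives both estimates.\qed

\medskip\noindent
{\em Proof of Theorem \ref{t:main3}.} Taylor's formula along $\gamma_{[x,y]}$ gives
\[
 |f(y)-f(x)-Sf(x)[y]|\leq\tfrac L2d(x,y)^2.
\]
Evaluate at $x$. If some $y\in B_r(x)$ has $Sf(x)[y]\leq-2Lr^2$, then this $y$ satisfies (T1). Otherwise $f\geq f(x)-\frac52Lr^2$ on $B_r(x)$, so (T2) holds. Apply Proposition \ref{p:generic}.\qed

\section{Examples}
\subsection{Fr\'echet means}
Let $G$ be as in Theorem \ref{t:main2}, and let $F:=\sum_i\lambda_id(\cdot,a_i)^p$ with finitely many positive weights that sum to one. This function is convex and Lipschitz with constant $M=pR^{p-1}$. Let $\xbar$ be a minimizer. Sum \eqref{e:uc} along $\gamma_{[\xbar,x]}$ with the weights $\lambda_i$, use the minimality of $\xbar$, and let $t\searrow0$. This gives $F(x)-F(\xbar)\geq\frac c2d(x,\xbar)^p$. By Theorem \ref{t:main2}(ii), the mean $\xbar$ is located to within distance $\eta$ after at most
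\[
 1+\omega\ln\Bigl(1+\frac{2pR^p}{c\,\eta^p}\Bigr)
\]
evaluations. This holds for every $p>1$, with no cell structure and no lower curvature bound.

\subsection{Nonsmooth functions in nonsmooth spaces}
Let $T$ be the tripod with three legs of length one, as in \cite[Section 5.2]{LPY}, and let $F$ be the average of the squared distances to its three tips. At distance $t$ from the branch point, $F=1+\frac23t+t^2$. The steepness of $F$ is at least $\frac23$ everywhere. Hence no infinite sequence satisfies \eqref{e:LPY}, whatever the value of $\delta$. The decrease condition of \cite{LPY} thus has to be given up together with smoothness.

For a nonconvex example, give $G:=T\times[-\pi,\pi]^3$ the Euclidean product metric and put
\[
 f(x,u):=F(x)+|u_2-\sin u_1|+u_3^2 .
\]
The space is CAT(0) and piecewise smooth with $\beta=1$, $K=0$ and $\nu=12$. The function is Lipschitz and $1$-semiconvex. For each of the three summands, the square of the descending slope is at least one fifth of the excess over its minimum. The summands depend on separate variables, so \eqref{e:PL} holds with $C=1/15$, and Theorem \ref{t:main1} applies. The minimizers form a sine curve inside the branching locus, $f$ is nonsmooth at each of them, and its growth in $u_3$ is only quadratic.

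\subsection{The role of dimension}
The following resisting oracle argument, of the kind used in \cite{NY}, shows that \eqref{e:packing} cannot be weakened to compactness.

\begin{proposition}\label{p:lower}
Let $\rho_0>\rho_1>\cdots$ tend to zero. There is a compact Hadamard space $G$ of covering dimension one with the following property. For every deterministic method and every $N$ there is $a\in G$ such that the output $z$ of the method after $N$ evaluations of $f_a:=d(\cdot,a)^2$ satisfies $f_a(z)\geq\rho_N^2$.
\end{proposition}
\begin{proof}
Take the infinite rooted binary tree in which the edges between depths $j$ and $j+1$ have length $\rho_j-\rho_{j+1}$, and let $G$ be its completion. The subtree below a vertex of depth $j$ lies within distance $\rho_j$ of that vertex, so $G$ is a compact metric tree. Call the points added in the completion {\em ends}.

Let $z_0,\dots,z_{N-1}$ be the evaluation points and $z_N$ the output. Let $v_0$ be the root. Given a vertex $v_j$ of depth $j$ and the point $z_j$, choose a child $v_{j+1}$ of $v_j$ whose component in $G\setminus\{v_j\}$ does not contain $z_j$. For every end $a$ below $v_{j+1}$ we have $d(z_j,a)\geq\rho_j$, and $f_a=(d(\cdot,v_{j+1})+\rho_{j+1})^2$ near $z_j$. So the evaluation at $z_j$ is the same for all these ends, and we give this answer. Any end $a$ below $v_{N+1}$ is consistent with all the answers and has $f_a(z_N)\geq\rho_N^2$.
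\end{proof}

The functions $f_a$ are convex and Lipschitz, have minimum zero, and satisfy \eqref{e:PL} with $C=4$. Since $\rho_j$ may decrease arbitrarily slowly, no rate holds on all compact spaces.

Now take $\rho_j=2^{-j/s}$ with $s>1$. The part of the tree down to depth $j$ has $O(2^j)$ edges and total length $O(2^j\rho_j)$, and the rest consists of $2^j$ sets of diameter at most $2\rho_j$. So \eqref{e:packing} holds with exponent $s$. On this space every deterministic method needs at least $\frac s2\log_2(1/\varepsilon)$ evaluations in the worst case to reach accuracy $\varepsilon$, while Theorem \ref{t:main2}(ii) uses at most $2s\ln(1/\varepsilon)+O(1)$.

\end{document}
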